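# The Minimax Cost of an Unknown Loss Level in Memoryless One-measurement Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The asymptotic covariance of one-measurement simultaneous perturbation stochastic approximation (SPSA) is proportional to $\sigma^2+L(\theta^*)^2$, the noise variance plus the squared minimum loss. This note determines how far that factor can be reduced when only $|L(\theta^*)|\le B$ is known and each step is an arbitrary function of the iteration number, the current perturbation and the current measurement. We assume a smooth strongly convex loss, Gaussian noise, and i.i.d. symmetric perturbations scaled by $k^{-\gamma}$, $0<\gamma<\frac14$. In worst-case Hessian-weighted mean-square error, no such rule has a factor below $1/J$, where $J$ is the least Fisher information in the bounded normal mean problem. A rule using the Hessian attains $1/J$ when the perturbation bias is negligible. The improvement over SPSA is then always less than $\pi^2$-fold, and approaches $\pi^2$-fold as $B/\sigma\to\infty$. Under the same bias condition, exponentiating the measurement and averaging the iterates gives a limiting distribution with factor $e\sigma^2$ for every fixed $L(\theta^*)$.

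## 1. Introduction

Spall (1997) introduced a form of SPSA that updates the parameter from a single loss measurement. We call it SPSA1, and call the two-measurement form of Spall (1992) SPSA2. By the corrected version of expression (5) in Spall (1997), the asymptotic covariance of SPSA1 is proportional to $\sigma^2+L(\theta^*)^2$. Adding a constant to the loss can therefore make the algorithm arbitrarily inefficient, although the optimization problem is unchanged.

The established remedies link successive iterations. Some subtract a past measurement or a filtered baseline (Abdulla and Bhatnagar, 2006; Zhang *et al.*, 2022; Chen *et al.*, 2022). Others make successive perturbations cancel (Bhatnagar *et al.*, 2003). Lauand and Meyn (2026) analyze both devices. This note asks what can be achieved with neither, by processing the one current measurement in the best possible way.

Existing lower bounds do not answer this question. Lauand and Meyn (2026) show that a term proportional to $L(\theta^*)^2$ is present under i.i.d. perturbations, but for an update that is linear in the measurement. Information bounds, such as those of Shamir (2013) and Wang *et al.* (2026), rely on noise drawn afresh at each measurement. A constant offset is easily estimated from past data, so such arguments do not detect its cost.

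The main result here is a lower bound for all Borel, time-varying increment rules, with no assumption of linearity, small steps or asymptotic normality. It shows that a *constant* unknown offset costs these rules as much as an offset redrawn at every iteration from a least favorable distribution.

The matching algorithm uses classical ideas. Transforming observations by a score function is due to Abdelhamid (1973) and Anbar (1973). Using the score of a least informative distribution is due to Huber (1964), and was brought to stochastic approximation by Martin and Masreliez (1975) and Price and VandeLinde (1979). In those works the least informative distribution can actually generate the errors. Here it cannot, and the lower bound needs a different argument.

## 2. Algorithm

Write the loss on $\mathbb R^p$ as
$$L(\theta)=b+f(\theta-\theta^*),\qquad f(0)=0,\quad \nabla f(0)=0,$$
so that $b=L(\theta^*)$. The measurements are
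$$y_k=L(\hat\theta_k+c_k\Delta_k)+\epsilon_k,\qquad k\ge1,\quad \hat\theta_1=0 .$$
The following conditions hold throughout.

- The function $f$ is $C^3$ and strongly convex, with bounded second and third derivatives. Put $H=\nabla^2f(0)$.
- The $\epsilon_k$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$.
- The $\Delta_k$ are i.i.d., independent of the noise, bounded and symmetric about zero, with $E\Delta_k\Delta_k^T=I$. Independent Bernoulli $\pm1$ components are the usual example.
- $c_k=ck^{-\gamma}$, with $c>0$ and $0<\gamma<\frac14$. Put $\beta=1-2\gamma$.

The two constructions below, but not the lower bound, also need the perturbation bias to be negligible:
$$\gamma>\tfrac16,\qquad\text{or}\qquad \gamma=\tfrac16\ \text{ and }\ \nabla^3f(0)=0. \tag{1}$$

A *memoryless rule* is a recursion
$$\hat\theta_{k+1}=\hat\theta_k-\Phi_k(y_k,\Delta_k), \tag{2}$$
where the $\Phi_k$ are arbitrary Borel functions. They may be designed with knowledge of $f$, $\sigma$ and a bound $B$ on $|b|$, but not of $b$ or $\theta^*$. The increment does not depend separately on $\hat\theta_k$, so projections are excluded. Some restriction of this kind is needed, since the low-order digits of $\hat\theta_k$ could otherwise store a baseline.

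We measure a rule by its *effective variance*
$$v(\Phi)=\frac{c^2}{p\beta}\,\limsup_{k\to\infty}\ \sup_{|b|\le B,\ \|\theta^*\|\le1}k^\beta E\|H(\hat\theta_k-\theta^*)\|^2. \tag{3}$$
To understand the normalization, consider Bernoulli SPSA1 with gain $a/k$ and negligible bias. The corresponding second moment of its limiting distribution is
$$c^{-2}(\sigma^2+b^2)\sum_{i=1}^p\frac{\lambda_i^2}{2\lambda_i-\beta},$$
where $\lambda_i>\beta/2$ are the eigenvalues of $aH$. Each summand is at least $\beta$, with equality at $\lambda_i=\beta$. On the scale of (3), the asymptotic theory thus assigns $\sigma^2+B^2$ to ideally tuned SPSA1. It assigns $\sigma^2/2$ to ideally tuned SPSA2.

We now recall some facts about estimating $b\in[-B,B]$ from one observation $b+\epsilon$ under squared error. There is a finitely supported prior $\varphi$ whose Bayes risk $r$ is maximal, and whose posterior mean $\delta$ has risk at most $r$ throughout $[-B,B]$ (Ghosh, 1964; Casella and Strawderman, 1981). The Bayes risk of any prior is $\sigma^2-\sigma^4\int q'^2/q$, where $q$ is the resulting density of $b+\epsilon$ (Brown, 1971). Hence $\varphi$ minimizes this Fisher information. With $q$ corresponding to $\varphi$, put
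$$J=\int\frac{q'^2}{q}=\frac{\sigma^2-r}{\sigma^4},\qquad \psi(y)=-\frac{q'(y)}{q(y)}=\frac{y-\delta(y)}{\sigma^2}. \tag{4}$$

Let $[y]_k$ denote $y$ clipped to $[-k^\gamma,k^\gamma]$. The first proposed rule is
$$\hat\theta_{k+1}=\hat\theta_k-\frac{\beta}{Jkc_k}\,\psi([y_k]_k)\,H^{-1}\Delta_k. \tag{5}$$
Clipping prevents the divergence that can occur in unmodified SPSA1 (Lauand and Meyn, 2026).

The second rule uses neither $B$ nor $H$, and reports a weighted average of its iterates:
$$\hat\theta_{k+1}=\hat\theta_k-\frac{a}{k^\alpha c_k}\min\{e^{y_k/\sigma},\log(k+2)\}\,\Delta_k,\qquad \bar\theta_n=\frac{\sum_{k\le n}c_k^2\hat\theta_k}{\sum_{k\le n}c_k^2}. \tag{6}$$
Here $a>0$ and $\frac12+\gamma<\alpha<1$. The averaging follows Polyak and Juditsky (1992), with weights as in Mokkadem and Pelletier (2007). The average is never fed back into the recursion.

## 3. Efficiency

The first two theorems give the minimax value of (3). Proofs are in the Appendix.

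**Theorem 1.** *Under the standing conditions of Section 2, every memoryless rule satisfies $v(\Phi)\ge1/J$.*

**Theorem 2.** *If (1) also holds, rule (5) satisfies $v(\Phi)=1/J$.*

An informal calculation with $p=1$ and $H=1$ explains Theorem 1. Near the solution, the variance obeys
$$\log V_{k+1}-\log V_k\approx-2G_k(b)+S_k(b)/V_k,$$
where $G_k$ is the restoring coefficient and $S_k$ is the step variance. A memoryless rule senses its displacement only through the level of $y_k$. Consequently $G_k(b)$ is a derivative, with respect to $b$, of a mean response. Averaging over $b$ and integrating by parts bounds the rate at which $\log V_k$ can fall in terms of a Fisher information. Most of the proof is spent justifying this linearization for rules that may take rare large steps.

The size of $1/J$ follows from known results. The prior with density $B^{-1}\cos^2(\pi b/2B)$ has Fisher information $\pi^2/B^2$, and reciprocal Fisher information is superadditive under convolution (Stam, 1959). Reciprocal Fisher information is also at most the variance. Therefore
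$$\sigma^2+\frac{B^2}{\pi^2}\ \le\ \frac1J\ \le\ \sigma^2+B^2. \tag{7}$$
Bickel (1981) showed that $B^2J\to\pi^2$ as $B/\sigma\to\infty$. Under (1), the largest improvement over the SPSA1 constant thus satisfies
$$\frac{\sigma^2+B^2}{\min_\Phi v(\Phi)}<\pi^2,\qquad \frac{\sigma^2+B^2}{\min_\Phi v(\Phi)}\to\pi^2\quad\text{as }B/\sigma\to\infty. \tag{8}$$
No memoryless rule removes the quadratic dependence on $B$.

Spall (1997, expression (7)) compares the numbers of measurements $n_1,n_2$ needed by one- and two-measurement algorithms to reach equal accuracy. Inserting the optimal constants, with a common sequence $c_k$ and negligible bias, gives
$$\frac{n_1}{n_2}=\frac12\Big(\frac{2}{\sigma^2J}\Big)^{1/\beta}\ge\frac12\Big(2+\frac{2B^2}{\pi^2\sigma^2}\Big)^{1/\beta}. \tag{9}$$

Spall also asked whether iterate averaging would help. For a transformation $\Psi$ of the measurement, write
$$m(t)=E\Psi(t+\epsilon),\qquad s(t)=E\Psi(t+\epsilon)^2. \tag{10}$$
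The Polyak–Juditsky variance factor is $s(b)/m'(b)^2$. For $\Psi(y)=y$ it is still $\sigma^2+b^2$. For an exponential, $b$ cancels.

**Theorem 3.** *(a) Under the standing conditions and (1), for every fixed $b\in\mathbb R$ and $\theta^*\in\mathbb R^p$, rule (6) gives $\hat\theta_k\to\theta^*$ a.s. and*
$$n^{\beta/2}H(\bar\theta_n-\theta^*)\xrightarrow{\rm dist}N\big(0,\ \beta c^{-2}e\sigma^2I\big).$$
*(b) If a Borel function $\Psi$ has $s(t)<\infty$ and $m'(t)>0$ for all real $t$, then $\sup_t s(t)/m'(t)^2\ge e\sigma^2$.*

Thus $e$ is the best offset-independent factor among these fixed transformations. Part (a) is a distributional statement for each $b$, which is weaker than the uniform mean-square criterion (3).

## 4. Numerical example

Take the quadratic part of the example in Spall (1997) and add an offset:
$$L(\theta)=b+\|\theta-\theta^*\|^2,\qquad p=5,\quad\sigma=0.01,\quad\gamma=\tfrac16 .$$
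Since $H=2I$, criterion (3) is a multiple of ordinary mean-square error. The table gives variance factors in units of $\sigma^2$. They are evaluated from the formulas above, without simulation.

| $B$ | Ideally tuned SPSA1 | Best memoryless rule | Average in (6) |
|---|---|---|---|
| 0.01 | 2 | 1.82 | 2.72 |
| 0.1 | 101 | at least 11.1 | 2.72 |
| 1 | 10001 | at least 1014 | 2.72 |

The first row uses $r\approx0.450\sigma^2$ at $B=\sigma$ (Casella and Strawderman, 1981). The other two use (7). At $B=1$, the measurement ratio relative to SPSA2 is about $1.4\times10^6$ for SPSA1. By (9), it still exceeds $4.5\times10^4$ for the best memoryless rule.

The last column is only a limiting value. The effective gain in (6) varies as $e^{b/\sigma}$, so extremely long transients should be expected when $|b|/\sigma$ is large.

## 5. Concluding remarks and extensions

Under the conditions of Section 2, the term $L(\theta^*)^2$ in the SPSA1 covariance reflects a limitation of every recursion of the form (2). When bias is negligible, the exact minimax factor is $1/J$, and nonlinear processing of the measurement gains less than $\pi^2$. Larger gains in (3) require leaving that class, for example by storing measurements or correlating perturbations.

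Theorem 1 remains valid at $\gamma=\frac16$ with nonzero third derivatives, but the exact minimax value including bias is not determined here. We also leave open the sharp constants for weightings other than $H$, for non-Gaussian noise, and for rules designed for a single known terminal time.

## References

Abdelhamid, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.*, **1**, 1158–1174.

Abdulla, M. S. and S. Bhatnagar (2006). SPSA algorithms with measurement reuse. In *Proc. Winter Simulation Conf.*, pp. 320–328.

Anbar, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.*, **1**, 1175–1184.

Bhatnagar, S., M. C. Fu, S. I. Marcus and I.-J. Wang (2003). Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simul.*, **13**, 180–209.

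Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, **9**, 1301–1309.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

Casella, G. and W. E. Strawderman (1981). Estimating a bounded normal mean. *Ann. Statist.*, **9**, 870–878.

Chen, X., Y. Tang and N. Li (2022). Improve single-point zeroth-order optimization using high-pass and low-pass filters. In *Proc. Int. Conf. on Machine Learning*.

Ghosh, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.*, **35**, 1031–1047.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

Lauand, C. K. and S. Meyn (2026). Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645.

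Martin, R. D. and C. J. Masreliez (1975). Robust estimation via stochastic approximation. *IEEE Trans. Inf. Theory*, **21**, 263–271.

Mokkadem, A. and M. Pelletier (2007). A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. *Ann. Statist.*, **35**, 1749–1772.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, **30**, 838–855.

Price, E. L. and V. D. VandeLinde (1979). Robust estimation using the Robbins–Monro stochastic approximation algorithm. *IEEE Trans. Inf. Theory*, **25**, 698–704.

Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. In *Proc. Conf. on Learning Theory*.

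Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control*, **37**, 332–341.

Spall, J. C. (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, **33**, 109–112, with the author's appended correction to expression (5).

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control*, **2**, 101–112.

Touchette, H. and S. Lloyd (2000). Information-theoretic limits of control. *Phys. Rev. Lett.*, **84**, 1156–1159.

Wang, S., A. Barik and V. Y. F. Tan (2026). Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191.

Zhang, Y., Y. Zhou, K. Ji and M. M. Zavlanos (2022). A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, **136**, 110006.

## Appendix: Derivations

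Throughout, $X_k=\hat\theta_k-\theta^*$, and $C$ denotes a constant that may change from line to line.

### A. Proof of Theorem 1

Assume $v(\Phi)<\infty$, and take any $R>R'>p\beta v(\Phi)/c^2$. It suffices to prove $c^2RJ\ge p\beta$.

Draw $\theta^*$ uniformly from the unit ball. For each $b$, the errors $X_k$ form a Markov chain, and $E\|HX_k\|^2\le R'k^{-\beta}$ for all $k\ge k_0$, say. We use only the finitely many $b$ in the support of $\varphi$.

Fix an integer $T\ge2$ and study the block $n\le k<Tn$ as $n\to\infty$. Constants may depend on $T$. Define
$$Z_k=n^{\beta/2}HX_k,\qquad F_k=n^{\beta/2}H\Phi_k,\qquad \tilde c_k=n^{-\beta/2}c_k,\qquad W_k=(y_k,\Delta_k).$$
Then
$$Z_{k+1}=Z_k-F_k(W_k),\qquad E\|Z_k\|^2\le R'(n/k)^\beta\quad(k\ge k_0), \tag{A1}$$
and $\tilde c_k^2\le c^2/n$ on the block.

Let $Q=Q_b$ be the law of $(b+\epsilon,\Delta)$. Let $\rho(w)$ be its density and $\rho_k(w|z)$ the density of $W_k$ given $Z_k=z$, both relative to Lebesgue measure times the law of $\Delta$. For $w=(y,\Delta)$, write $w^-=(y,-\Delta)$. This sign reversal preserves $Q$.

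**Step 1. The odd part of the increment is usually small.** Fix an integer $\ell$. Since $X_k\to0$ in probability and $c_k\to0$, the law of $(W_k,\ldots,W_{k+\ell-1})$ is within $o(1)$ of $Q^\ell$ in total variation, uniformly for $k\ge n$. The sum of the corresponding increments is $Z_k-Z_{k+\ell}$, whose second moment is at most $4R$.

Let $\chi_j$ be the characteristic function of $F_j$ under $Q$. For $\|\omega\|\le1/(3\sqrt R)$ and large $n$, it follows that
$$\prod_{j=k}^{k+\ell-1}|\chi_j(\omega)|\ge\tfrac12,\qquad\text{so}\qquad\sum_{j=k}^{k+\ell-1}\big(1-|\chi_j(\omega)|^2\big)\le\log4 .$$
As $\ell$ is arbitrary, the block average of $|\chi_k(\omega)|^2$ tends to one for these $\omega$. Thus $F_k(W)-F_k(W')\to0$ in probability when $k$ is uniform on the block and $W,W'$ are independent with law $Q$. The same holds with $W^-$ in place of $W$.

Put $F_k^o(w)=\frac12[F_k(w)-F_k(w^-)]$. We can therefore choose $\tau_n\to0$ so that the sets
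$$A_k=\{w:\ \|F_k^o(w)\|\le\tau_n,\ |y|\le\log n\}$$
satisfy $n^{-1}\sum_{k=n}^{Tn-1}Q_b(A_k^c)\to0$ for each $b$ under consideration. Define
$$\zeta_k=F_k^o1_{A_k},\qquad u_k=\tilde c_k\frac{y-b}{\sigma^2}\Delta,\qquad G_k=E_Q\zeta_ku_k^T,\qquad S_k=E_Q\zeta_k\zeta_k^T .$$
The function $\zeta_k$ is odd in $\Delta$ and *does not depend on $b$*. The definitions and the Cauchy–Schwarz inequality give
$$\operatorname{tr}S_k\le\tau_n^2,\qquad \|G_k\|^2\le\frac Cn\operatorname{tr}S_k,\qquad \sum_{k=n}^{Tn-1}E_Q\|u_k\|^21_{A_k^c}\to0. \tag{A2}$$

**Step 2. A comparison recursion.** For each $b$, set
$$V_n=\kappa I,\quad \kappa=\beta\sigma^2/c^2,\qquad V_{k+1}=(I-G_k)V_k(I-G_k)^T+S_k. \tag{A3}$$
We claim that for all large $n$,
$$\operatorname{tr}V_k\le R(n/k)^\beta,\qquad n\le k\le Tn. \tag{A4}$$
Let $N$ be the first index at which this fails, or $Tn$ if there is none. By (A2), $\operatorname{tr}V_N\le C$. For $n\le k<N$,
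$$\operatorname{tr}V_{k+1}-\operatorname{tr}V_k\ge\operatorname{tr}S_k-2R\|G_k\|\ge\tfrac12\operatorname{tr}S_k-C/n .$$
Summing, and using (A2) again, gives
$$\sum_{k=n}^{N-1}\big(\operatorname{tr}S_k+\|G_k\|\big)\le C. \tag{A5}$$
Also $\max_k\|G_k\|\to0$. Products of consecutive factors $I-G_k$ before time $N$, and their inverses, are therefore bounded. Hence
$$C^{-1}I\preceq V_k\preceq CI,\qquad n\le k\le N. \tag{A6}$$

Steps 3 and 4 show that
$$\operatorname{tr}V_N\le E\|Z_N\|^2+o(1). \tag{A7}$$
Since $R'<R$ and $n/N\ge1/T$, this rules out failure at $N$ and proves (A4).

**Step 3. Shifting the trajectory by sign reversals.** Fix a coordinate $i$ and a small $\eta>0$. Let $\xi_N$ be $\eta$ times the $i$th unit vector, and define
$$\xi_k=(I-G_k)^T\xi_{k+1}\quad(n\le k<N),\qquad d_k=V_k\xi_k\quad(n\le k\le N).$$
These vectors are bounded, and (A3) gives
$$d_{k+1}-d_k=-G_kd_k+S_k\xi_{k+1},\qquad \xi_N^TV_N\xi_N=\frac{\|d_n\|^2}{\kappa}+\sum_{k=n}^{N-1}\xi_{k+1}^TS_k\xi_{k+1}. \tag{A8}$$
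For $n\le k<N$, put
$$t_k=d_k^Tu_k1_{A_k}-\xi_{k+1}^T\zeta_k .$$
For $k_0\le k<n$, put $d_k=d_n$ and $t_k=0$. On the block, $t_k$ is odd in $\Delta$ and vanishes outside $A_k$. Moreover,
$$\sup_{k,w}|t_k(w)|\to0,\qquad \sum_kE_Qt_k^2\le C,\qquad E_Qt_k\zeta_k=d_k-d_{k+1}. \tag{A9}$$

We construct a second process $\tilde Z_{k+1}=\tilde Z_k-F_k(\tilde W_k)$ whose displacement $D_k=\tilde Z_k-Z_k$ follows $d_k$.

Conditionally on the observations before $k_0$, the parameter $\theta^*$ has a density. Hence $X_{k_0}$ has a density, which does not depend on $n$. Translation is continuous in $L^1$, and $n^{-\beta/2}H^{-1}d_n\to0$. We may therefore give $\tilde Z_{k_0}$ exactly the law of $Z_{k_0}$ while arranging that $D_{k_0}=d_n$ with probability $1-o(1)$.

Call the processes *linked* at time $k$ if $D_{k_0}=d_n$ and $\|D_j-d_j\|\le1$ for $k_0\le j\le k$. Let $\iota_k$ indicate that they are linked, $k\ge n$ and $\|X_k\|\le n^{-\beta/4}$. Choose $\tilde W_k$ as follows.

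- If they are not linked, draw $\tilde W_k$ from $\rho_k(\cdot|\tilde Z_k)$.
- If they are linked and $\iota_k=0$, take $\tilde W_k=W_k$.
- If $\iota_k=1$, take $\tilde W_k=W_k^-$ with probability $\max\{-t_k(W_k),0\}\,\rho(W_k)/\rho_k(W_k|Z_k)$, and $\tilde W_k=W_k$ otherwise.

When $\iota_k=1$, the quantity $f(X_k+c_k\Delta)$ is polynomially small in $n$. Thus $\rho/\rho_k\to1$ uniformly on $A_k$, and the stated probability is at most one for large $n$. Since $t_k$ is odd, the conditional density of $\tilde W_k$ at a linked step is
$$\rho_k(\cdot|Z_k)+\iota_kt_k\rho. \tag{A10}$$

A reversal changes $D_k$ by $2\zeta_k(W_k)$. When $\iota_k=1$, the conditional mean change is therefore $-E_Qt_k\zeta_k=d_{k+1}-d_k$. Its conditional second moment is at most $4\sup|t_k|\operatorname{tr}S_k$, and these bounds sum to $o(1)$.

The drift missed at linked steps with $\iota_k=0$ has expected total size at most
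$$\sum_{k=n}^{N-1}\|d_{k+1}-d_k\|\,P(\|X_k\|>n^{-\beta/4})=o(1),$$
by (A1), (A5) and (A8). Apply Doob's inequality to the martingale part, stopped when the link breaks. The link survives to time $N$ with probability $1-o(1)$, and
$$\max_{k_0\le k\le N}\|D_k-d_k\|\to0\quad\text{in probability}. \tag{A11}$$

**Step 4. The information cost of the shift.** Let $K$ be the Kullback–Leibler divergence of the law of $\tilde Z_N$ from that of $Z_N$. The initial laws agree. By data processing, the chain rule and convexity, $K$ is at most the sum over $k_0\le k<N$ of the expected divergence of the conditional law of $\tilde W_k$, given both pasts, from $\rho_k(\cdot|\tilde Z_k)$. Unlinked steps contribute zero.

At a linked step, put
$$\mu_k=b+f(X_k+c_k\Delta),\qquad h_k=f(X_k+n^{-\beta/2}H^{-1}D_k+c_k\Delta)-f(X_k+c_k\Delta).$$
Then
$$\log\frac{\rho_k(w|Z_k)}{\rho_k(w|\tilde Z_k)}=-\frac{(y-\mu_k)h_k}{\sigma^2}+\frac{h_k^2}{2\sigma^2}.$$
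By (A9) and (A10), the conditional divergence equals
$$\big(\tfrac12+o(1)\big)\iota_kE_Qt_k^2-\iota_k\frac{E_Q[t_k(y-\mu_k)h_k]}{\sigma^2}+\big(\tfrac12+o(1)\big)\frac{E_Qh_k^2}{\sigma^2}. \tag{A12}$$
Here $E_Q$ holds the past fixed, and the $o(1)$ terms are uniform.

Since $D_k$ is bounded at linked steps, Taylor's formula gives
$$h_k=\tilde c_kD_k^T\Delta+O\big(n^{-\beta/2}(\|X_k\|+n^{-\beta/2}+c_k^2)\big).$$
Together with (A1), (A11) and $\sum_{k<Tn}\tilde c_k^2\le C$, this yields
$$\sum_{k=k_0}^{N-1}E\Big[1_{\rm linked}\,E_Q(h_k-\tilde c_kd_k^T\Delta)^2\Big]\le o(1)+C\big(n^{4\gamma-1}+n^{-2\gamma}\big)\to0 .$$

We may therefore replace $h_k$ by $\tilde c_kd_k^T\Delta$ in the expected sum of (A12), with total error $o(1)$ by Cauchy–Schwarz. Also $\mu_k-b=o(1)$ when $\iota_k=1$, and $P(\iota_k=1)\to1$ uniformly for $n\le k<N$. Finally, $\sigma^{-2}\sum_{k<n}\tilde c_k^2\to1/\kappa$. We obtain
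$$K\le\frac{\|d_n\|^2}{2\kappa}+\frac12\sum_{k=n}^{N-1}E_Q(t_k-d_k^Tu_k)^2+o(1)=\frac{\eta^2}{2}(V_N)_{ii}+o(1), \tag{A13}$$
where the equality uses (A2) and (A8).

For a lower bound on $K$, let $\phi(z)$ be $z_i$ clipped to $[-\eta^{-1/2},\eta^{-1/2}]$. The entropy inequality states that
$$K\ge\eta E[\phi(\tilde Z_N)-\phi(Z_N)]-\log Ee^{\eta[\phi(Z_N)-E\phi(Z_N)]}.$$
The $i$th coordinate of $d_N$ is $\eta(V_N)_{ii}\ge0$. For small $\eta$, (A11) and Chebyshev's inequality bound the first term below by $\eta^2(V_N)_{ii}(1-4R\eta)-o(1)$. The logarithm is at most $\frac12\eta^2e^{2\sqrt\eta}EZ_{N,i}^2$. Comparison with (A13) gives
$$(1-8R\eta)(V_N)_{ii}\le e^{2\sqrt\eta}EZ_{N,i}^2+o(1).$$
Let $n\to\infty$ and then $\eta\to0$, and sum over $i$. This proves (A7), and hence (A4). In particular, (A5) and (A6) hold with $N=Tn$.

**Step 5. Averaging over the offset.** We follow $\log\det V_k$, in the spirit of entropy balances for feedback control (Touchette and Lloyd, 2000). By (A2), (A3), (A5) and (A6),
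$$\log\det V_{Tn}-p\log\kappa=\sum_{k=n}^{Tn-1}\big[\operatorname{tr}(V_k^{-1}S_k)-2\operatorname{tr}G_k\big]+o(1). \tag{A14}$$
Let $\bar E$ denote expectation when $b\sim\varphi$ and $(y,\Delta)\sim Q_b$. By (4), $\bar E[(y-b)/\sigma^2\mid y,\Delta]=\psi(y)$. Since $\zeta_k$ depends only on $(y,\Delta)$,
$$\begin{aligned}
2\bar E\operatorname{tr}G_k&=2\tilde c_k\bar E[\psi(y)\Delta^T\zeta_k]\\
&\le\bar E[\zeta_k^TV_k^{-1}\zeta_k]+\tilde c_k^2\,\bar E[\psi(y)^2\Delta^TV_k\Delta]\\
&\le\bar E\operatorname{tr}(V_k^{-1}S_k)+c^2RJ/k .
\end{aligned}$$
The last line uses (A4), the independence of $\Delta$ from $(b,y)$, the identity $\bar E\psi(y)^2=J$, and $\tilde c_k^2(n/k)^\beta=c^2/k$.

By (A4) and the arithmetic–geometric mean inequality, $\log\det V_{Tn}\le p\log(RT^{-\beta}/p)$. Averaging (A14) and letting $n\to\infty$ gives
$$p\log\frac{R}{p\kappa}-p\beta\log T\ge-c^2RJ\log T .$$
Letting $T\to\infty$ proves $c^2RJ\ge p\beta$. ∎

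### B. Proof of Theorem 2

Use (10) with $\Psi=\psi$. Gaussian integration by parts gives
$$E(\delta(t+\epsilon)-t)^2=\sigma^2-\sigma^4[2m'(t)-s(t)].$$
The risk bound for $\delta$ is therefore equivalent to
$$2m'(b)-s(b)\ge J,\qquad |b|\le B. \tag{B1}$$

We also need $m'$ to be positive beyond $B$. Since $\delta$ is nondecreasing and at most $B$, the quantity $E(\delta(t+\epsilon)-B)^2$ is nonincreasing in $t$. Hence $\operatorname{var}\delta(t+\epsilon)\le r$ for all $t\ge-B$, and
$$\sigma^2m'(t)=1-\sigma^{-2}E[\epsilon\,\delta(t+\epsilon)]\ge1-\sqrt r/\sigma>0,\qquad t\ge-B. \tag{B2}$$
The derivative $\psi'(y)=\sigma^{-2}-\sigma^{-4}\operatorname{var}_\varphi(b\mid y)$ is bounded. It is positive for large $y$, because the posterior concentrates on the largest atom of $\varphi$.

All estimates below are uniform in $|b|\le B$ and $\|\theta^*\|\le1$. Put $m_k(t)=E\psi([t+\epsilon]_k)$, so that
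$$m_k'(t)=E[\psi'(t+\epsilon)1\{|t+\epsilon|\le k^\gamma\}].$$
Then $m_k'(t)=m'(t)+O(k^{-1})$ for $-B\le t\le k^\gamma/2$, and $m_k'(t)\ge-C/k$ for larger $t$. The first three derivatives of $m_k$ are uniformly bounded and have Gaussian decay beyond $k^\gamma$.

Let $M_k(x)=m_k(b+f(x))$. By the symmetry of $\Delta$,
$$\bar g_k(x):=c_k^{-1}E[\Delta M_k(x+c_k\Delta)]=m_k'(b+f(x))\nabla f(x)+O\Big(c_k^2\sup_{\|z-x\|\le Cc_k}\|\nabla^3M_k(z)\|\Big). \tag{B3}$$
Since $f(x)$ is comparable to $\|x\|^2$, the decay just noted gives
$$\|\nabla^3M_k(x)\|\le C\min\{1+\|x\|,k^{\gamma/2}\}^3.$$
The remainder in (B3) is thus $O(k^{-\gamma}(1+\|x\|))$ globally. Near zero it is $O(c_k^2)$, and it is $o(c_k^2)$ as $x\to0$, $k\to\infty$ if $\nabla^3f(0)=0$. Under (1), it is therefore $o(k^{-\beta/2})$ in that limit.

Each step of (5) has length at most $Ck^{-\beta}$. Put $U_k=f(X_k)$. Taylor's formula for $f^j$, with (B2) and (B3), gives a constant $\kappa_1>0$ such that, for every integer $j\ge1$ and large $k$,
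$$E[U_{k+1}^j|X_k]\le U_k^j-\frac{j\kappa_1}{k}U_k^j1\{U_k\le k^\gamma/4\}+C_jk^{-1-\nu}(U_k^j+U_k^{j-1})+C_jk^{-1-j\nu}.$$
Here we fix $0<\nu<\min\{\gamma,2\beta-1,\kappa_1\}$.

Dropping the negative term shows that every moment of $U_k$ is bounded. By Markov's inequality, the indicator can then be removed at an expected cost smaller than every power of $1/k$. Induction on $j$ gives $EU_k^j=O(k^{-j\nu})$.

Consequently, the event $\|X_k\|>k^{-\nu/4}$ contributes less than every power of $1/k$ to the expectations below. On its complement,
$$\bar g_k(X_k)=m'(b)HX_k+o(\|X_k\|)+o(k^{-\beta/2}),\qquad E\big[\|\Delta_k\|^2\psi([y_k]_k)^2\,\big|\,X_k\big]=ps(b)+o(1).$$
Put $a_0=\beta/J$ and $z_k=k^\beta E\|HX_k\|^2$. Expanding the square in (5) yields
$$z_{k+1}\le\Big(1-\frac{a_0[2m'(b)-J]-o(1)}{k}\Big)z_k+\frac{a_0^2ps(b)/c^2+o(1)}{k}.$$
By (B1), $2m'(b)-J\ge s(b)$, and $s$ is bounded away from zero on $[-B,B]$. Hence $\limsup_k\sup_{b,\theta^*}z_k\le a_0p/c^2$. This gives $v(\Phi)\le1/J$, and Theorem 1 gives equality. ∎

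### C. Proof of Theorem 3

**Part (a).** Put $a_k=ak^{-\alpha}$, $\ell_k=\log(k+2)$ and $m_k(t)=E\min\{e^{(t+\epsilon)/\sigma},\ell_k\}$. Use (10) with $\Psi(y)=e^{y/\sigma}$, so that
$$m'(b)=\sigma^{-1}e^{b/\sigma+1/2},\qquad s(b)=e^{2b/\sigma+2},\qquad s(b)/m'(b)^2=e\sigma^2 .$$
The functions $m_k$ are increasing and converge to $m$ locally uniformly, together with their derivatives. Their first three derivatives are $O(\ell_k)$, with Gaussian decay beyond $\sigma\log\ell_k$. Thus (B3) holds with global remainder $O(c_k^2\ell_k^2)$, and
$$E[f(X_{k+1})|X_k]\le f(X_k)-a_km_k'(b+f(X_k))\|\nabla f(X_k)\|^2+C\ell_k^2\big(a_kc_k^2+a_k^2c_k^{-2}\big)(1+f(X_k)).$$
The coefficients in the last term are summable. By Robbins and Siegmund (1971), $f(X_k)$ converges a.s. and the subtracted terms have a finite sum. Since $\sum a_k=\infty$, we get $X_k\to0$ a.s.

Let $\mathcal E_k=\{\|X_j\|\le1\text{ for }k_1\le j\le k\}$. The probability of $\bigcap_k\mathcal E_k$ tends to one as $k_1\to\infty$. The local form of (B3) gives, for some $\kappa_2>0$ and large $k$,
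$$E[f(X_{k+1})1_{\mathcal E_{k+1}}]\le(1-\kappa_2a_k)E[f(X_k)1_{\mathcal E_k}]+C(a_kc_k^4+a_k^2c_k^{-2}).$$
As $6\gamma\ge1>\alpha$, it follows that
$$E[\|X_k\|^21_{\mathcal E_k}]=O(k^{2\gamma-\alpha}). \tag{C1}$$

Write $X_{k+1}=X_k-a_k(\bar g_k(X_k)+N_k)$, where $N_k$ is a martingale difference. Put $\omega_k=c_k^2/(a_km_k'(b))$. By (1) and (B3), almost surely
$$c_k^2HX_k=\omega_k(X_k-X_{k+1})-\frac{c_k^2N_k}{m_k'(b)}+c_k^2\big[O(\|X_k\|^2)+o(k^{-\beta/2})\big]. \tag{C2}$$
The formula $\sigma m_k'(b)=E[e^{(b+\epsilon)/\sigma}1\{e^{(b+\epsilon)/\sigma}\le\ell_k\}]$ shows that $m_{k+1}'(b)-m_k'(b)=O(1/k)$. Hence $\omega_{k+1}-\omega_k=O(\omega_k/k)$.

Sum (C2) over $k\le n$. By summation by parts and (C1), the first term contributes $O_P(n^{(\alpha-2\gamma)/2})$. The last contributes $O_P(n^{1-\alpha})+o_P(n^{\beta/2})$. Both are $o_P(n^{\beta/2})$.

The martingale term has bounded increments, with conditional covariances $c_k^2(e\sigma^2I+o(1))$ a.s. The martingale central limit theorem and $\sum_{k\le n}c_k^2\sim c^2n^\beta/\beta$ give the result.

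**Part (b).** Scale so that $\sigma=1$, and suppose $s\le\Gamma m'^2$ everywhere, with $\Gamma<\infty$. Parseval's identity for Hermite polynomials gives
$$\sum_{j\ge0}\frac{m^{(j)}(t)^2}{j!}=s(t)\le\Gamma m'(t)^2. \tag{C3}$$
In particular, $\log m'$ is Lipschitz. So the abscissa of convergence $\lambda$ of $\int_0^\infty m'(t)^2e^{-2xt}dt$ is finite.

For $\ell\ge1$, put $w_i=\int_{i\ell}^{(i+1)\ell}m'(t)^2e^{-2\lambda t}dt$. The series $\sum w_ix^i$ has radius of convergence one. Therefore $w_{i-1}+w_{i+1}\le4w_i$ for some $i\ge1$. Indeed, otherwise the sequence would either eventually grow by a factor of at least 3 at each step, or always shrink by such a factor.

Choose a smooth cutoff $\chi$ that equals one on the $i$th interval and is supported on that interval and its two neighbors, with derivatives of each fixed positive order $O(1/\ell)$. Put $g=\chi m$, and take norms in $L^2(e^{-2\lambda t}dt)$. By Leibniz's rule, (C3) and the choice of $i$, for each fixed $j$,
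$$\|g^{(j)}-\chi m^{(j)}\|=O(1/\ell)\,\|\chi m'\|. \tag{C4}$$

In this weighted space, differentiation corresponds to the Fourier multiplier $\lambda+\mathrm i\omega$. Plancherel's theorem gives, for each integer $M\ge2$,
$$\sum_{j=0}^M\frac{\|g^{(j)}\|^2}{j!}\ge e_M\|g'\|^2,\qquad e_M=\min_{x>0}\sum_{j=0}^M\frac{x^{j-1}}{j!}.$$
Combining this with (C3) and (C4), and letting $\ell\to\infty$, yields $\Gamma\ge e_M$. Finally, $e_M\to\min_{x>0}e^x/x=e$ as $M\to\infty$. ∎
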